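# Secrecy as Memory: Undisclosed Protocols under Asymmetric Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver with $m$ memory states learns about a binary state of nature from a patient, informed sender who wants approval and decides when the evidence stops. The sender sees the receiver's memory state, but his protocol is drawn in secret. Let $\gamma$ be the spread of the signal likelihood ratios and let $\Gamma=\gamma^{m-1}$. We prove that if the sender can obtain approval with probability $z$ when it is deserved, she can obtain it with probability at least $z^\Gamma$ when it is not. This bound is tight for every $m\ge3$ if the receiver may offer a large finite set of cheap-talk messages. Without messages, it is tight in the limit of weak signals and many states. In both cases we obtain the receiver's value in closed form. His error is of order $(\log\Gamma)/\Gamma$, against $\Gamma^{-1/2}$ in the Hellman–Cover benchmark, so secrecy asymptotically doubles his effective memory. Every nearly optimal design is also part of an approximate equilibrium of the game without commitment.

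## 1 Introduction

An agency that is outmatched by those it regulates may be unable to hide the status of a case. It may still be able to keep its rulebook private. How much is this worth when the other side follows the proceedings and learns the rules from them? Can private rules make up for limited capacity? Does the agency need to commit to them?

Liu and Miao (2026) provide a setting for these questions. Their receiver is a finite automaton, as in Hellman and Cover (1970) and Wilson (2014). Their sender knows the state of nature, wants approval regardless of it, and chooses when to stop generating signals. They show that a receiver who announces his protocol does exactly as well as a Hellman–Cover learner with one fewer memory state. They leave open the game in which the protocol is secret. There the receiver randomizes over automata, and the sender must learn which one she faces. Her strategy then has unbounded memory, so the Markov chain arguments behind the Hellman–Cover bound do not apply.

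This paper studies that game, with and without cheap-talk messages from the sender. Messages have no value when the protocol is public. When it is secret, they allow an exact solution for every $m\ge3$, every prior, and every finite full-support signal structure. The same solution describes the game without messages in the weak-signal limit.

In these cases, the comparison with non-strategic learning is reversed. The receiver would like to run his test many times and approve only if it is passed every time, but he cannot afford the states needed to count the passes. A secret lets him hand this task to the sender. Each pass reveals one fragment of a password, and approval requires the whole password. The sender keeps the record because she wants approval. She cannot overstate it because she cannot guess the missing fragments. The resulting error exponent is twice that of Hellman and Cover.

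Our central result is that no other use of secrecy does better. Whenever the memory returns to an earlier state, the sender can reuse the plan that she had there before. Bad news can therefore harm her only when it follows her *last* visit to a state, which happens at most $m-1$ times. A martingale argument turns this observation into a sharp inequality. The inequality holds for every lottery over protocols and takes the place of the Hellman–Cover odds bound.

Secrecy also makes commitment unnecessary. The best payoff in approximate equilibrium of the simultaneous-move game equals the value of committing to a lottery. Finally, the exact solution with messages extends, for $m\ge4$, to a sender who covertly chooses among finitely many signal distributions.

Several ingredients have precedents. Our test is a version of the Hellman–Cover counter in the absorbing form used by Liu and Miao. Splitting a key into fragments is secret sharing (Shamir, 1979). Private randomness helps weak machines check powerful counterparts in interactive proofs (Dwork and Stockmeyer, 1992) and memory checking (Blum et al., 1994), although there the changing memory can itself be hidden. Ederer, Holden, and Meyer (2018) study opaque rules as a defense against gaming in incentive contracts. Our commitment result follows the minimax reasoning of Glazer and Rubinstein (2004) and Hancart (2022). The contribution here is the sharp bound, together with designs that reach it while the memory is in full view.

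## 2 Model

### 2.1 Basic Setup

The state of nature is $\theta\in\{H,L\}$, with $\Pr(H)=p\in(0,1)$. The sender (she) knows $\theta$. The receiver (he) earns 1 for approving in state $H$ or rejecting in state $L$, and 0 otherwise. The sender earns 1 from approval and 0 otherwise.

Given $\theta$, signals are i.i.d. with law $\pi^\theta$ on a finite set $S$. The two laws are distinct and have full support. Let $\ell(s)=\pi^H(s)/\pi^L(s)$, and let $h$ and $l$ maximize and minimize $\ell$. The receiver has a set $M$ of $m\ge2$ memory states. Write
$$
\gamma=\ell(h)/\ell(l)>1,\qquad \Gamma=\gamma^{m-1}.
$$

There is a finite set $C$ of costless messages. A **protocol** $\Pi=(f,g,a)$ consists of a transition function $f:M\times C\times S\to\Delta(M)$, an initial distribution $g\in\Delta(M)$, and an approval rule $a:M\times C\to[0,1]$. We call the game with $|C|=1$ **silent**. Its protocols are those of Liu and Miao.

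A **design** $\mu$ is a Borel probability distribution over protocols. One protocol is drawn at the outset, independently of $\theta$, and is used throughout. The sender knows $\mu$ but does not see the draw. A point mass is a **public** protocol.

In period $t$, the sender observes the history $(i_0,c_0,s_0,\dots,i_t)$ of memory states, messages, and signals. She chooses a message $c_t$ and decides whether to stop. If she stops, the receiver approves with probability $a(i_t,c_t)$ and otherwise rejects. If she continues, a signal $s_t$ is drawn and $i_{t+1}\sim f(i_t,c_t,s_t)$. Her strategy may depend on $\theta$ and on the entire history.

A memory state is *absorbing* if it cannot be left and its approval probability does not depend on the message. Reaching such a state also ends the game, with that approval probability. There is no discounting, and infinite play pays zero to both players.

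### 2.2 Expected Payoffs

Let $A^\theta(\mu,\sigma)$ be the probability of approval in state $\theta$ under the sender strategy $\sigma$. Define
$$
z^\theta(\mu)=\sup_\sigma A^\theta(\mu,\sigma),\qquad
U^R(\mu)=p\,z^H(\mu)+(1-p)\bigl(1-z^L(\mu)\bigr).
$$

A strategy is *bounded* if it stops by some fixed date. Truncating a strategy at date $T$ retains every approval that occurs by $T$, so bounded pure strategies suffice in the supremum. Under a bounded strategy, it makes no difference whether absorbing states end the game automatically.

Thus $U^R(\mu)$ is the receiver's limiting payoff against bounded, nearly optimal responses. For public silent protocols it is the objective of Liu and Miao. In every design that we construct, the duration has a geometric tail uniformly over sender strategies. Best responses then exist, and all of them give the receiver $U^R(\mu)$.

Let $V(C)=\sup_\mu U^R(\mu)$. Write $V^0$ for this value in the silent game, and $V=\sup_C V(C)$ for the value when the receiver also chooses the finite message set.

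## 3 Examples

Let $p=\frac12$, $S=\{h,l\}$, and $\pi^H(h)=\pi^L(l)=q>\frac12$. The infimum of the error probability over public protocols is $1/(1+\gamma^{(m-2)/2})$ (Liu and Miao, 2026, Corollary 4). The infimum of the long-run error with exogenous signals is $1/(1+\gamma^{(m-1)/2})$ (Hellman and Cover, 1970). Randomizing over automata cannot improve the latter, since there is no opponent.

**Example 1 (three states).** Let $q=\frac23$ and $m=3$, so that $\Gamma=16$. The two benchmark payoffs are $\frac23$ and $\frac45$.

Draw a password of $K$ independent bits, each equal to 1 with small probability. The memory starts in state 2 and moves as follows, where $j$ is an index named by the sender.

| State | After $h$ | After $l$ |
|---|---|---|
| 2 | stay if bit $j$ is 0; go to 1 if it is 1 | go to 1 |
| 1 | go to 2 | go to 0 with probability $\rho$; otherwise stay |
| 0 (rejection) | stay | stay |

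The receiver approves only if the sender stops before rejection and states the password.

Each $h$ received in state 2 reveals one bit, and the sender needs nearly $K$ such events. For small $\rho$, the risk of rejection between two of them is about $\rho/4$ in state $H$ and $4\rho$ in state $L$. With $\rho=4x/K$, the approval probabilities are close to $e^{-x}$ and $e^{-16x}$. The best choice of $x$ gives a payoff of about $0.8896$. A public protocol needs six states to do as well.

**Example 2 (no messages).** In the silent game, the sender can express a password by choosing where to stop. The protocol tours $k$ special states, called doors, only one of which approves. The right door is the sum modulo $k$ of $d$ secret numbers, and each passed test displays one of these numbers.

The extra states shorten the test, but this costs little when signals are weak. For $q=0.501$ and $m=2000$, both benchmarks have an error of about $3.4\times10^{-4}$. Lemma B.2, with $d=2$, $k=125$, and $\gamma^nr=130$, gives an error below $1.1\times10^{-4}$.

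## 4 The Limits of Secret Protocols

### 4.1 A Bound for All Designs

The power law in Example 1 cannot be improved. Omitted proofs are in the appendix.

**Theorem 1.** *For every $m\ge2$, every finite message set, and every design $\mu$,*
$$
z^L(\mu)\ \ge\ z^H(\mu)^{\Gamma}.
$$

The proof moves the signal distribution continuously from $\pi^L$ to $\pi^H$ and bounds the growth of the sender's value $z$. It has three steps.

1. Let $D$ indicate approval. Let $Y_t$ be its probability in period $t$, as assessed by an observer who knows the protocol. The derivative of $z$ is an expected sum of the terms $Y_t-D$, each with a weight between $0$ and $\log\gamma$.

2. Periods whose memory state is later revisited make a nonpositive contribution. Otherwise, the sender would gain by restarting her earlier plan upon returning. She can do this without knowing the protocol.

3. At most $m-1$ periods remain. Each term is at most $(1-D)\sup_tY_t$, whose expectation is at most $z\log(1/z)$.

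Hence $z'\le(\log\Gamma)\,z\log(1/z)$, which integrates to the theorem.

### 4.2 Reaching the Bound

A **weak-signal sequence** is a sequence of signal structures and memory sizes along which $m\to\infty$ and $\gamma^{m-1}\to\Gamma_\infty\in(1,\infty)$.

**Theorem 2.** *Fix $z\in(0,1)$.*

*(i) For every signal structure and every $m\ge3$, there is a sequence of finite message sets and finitely supported designs with $(z^H,z^L)\to(z,z^\Gamma)$.*

*(ii) Along every weak-signal sequence, there are finitely supported silent designs with $(z^H,z^L)\to(z,z^{\Gamma_\infty})$.*

The designs generalize the two examples. Unlike the parsimonious protocols of Liu and Miao, they have only one absorbing state, and it rejects. Approval is left to the sender's initiative.

## 5 Payoff Characterization

Define
$$
W(\Gamma)=\max_{z\in[0,1]}\bigl\{pz+(1-p)(1-z^\Gamma)\bigr\}.
$$
The objective is strictly concave. If $\Gamma\le p/(1-p)$, then $W(\Gamma)=p$. Otherwise, the maximizer and the maximum are
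$$
z^*=\left(\frac{p}{(1-p)\Gamma}\right)^{1/(\Gamma-1)},\qquad
W(\Gamma)=1-p+p\left(1-\frac1\Gamma\right)z^*. \tag{1}
$$

**Theorem 3.** *Fix the prior $p$.*

*(i) If $m\ge3$, the value with messages is $V=W(\Gamma)$.*

*(ii) Along every weak-signal sequence, the silent value satisfies $V^0\to W(\Gamma_\infty)$.*

*(iii) For every $\bar\gamma>1$, there are constants $c_1,c_2>0$, depending only on $p$ and $\bar\gamma$, such that whenever $\gamma\le\bar\gamma$ and $\Gamma>(e\bar\gamma)^2$,*
$$
\frac{c_1}{\sqrt{\Gamma\min\{m,\Gamma\}}}\ \le\ 1-V^0\ \le\ \frac{c_2(\log\Gamma)^{5/2}}{\sqrt{\Gamma\min\{m,\Gamma\}}}.
$$

Parts (i) and (ii) follow directly from Theorems 1 and 2. By (1),
$$
1-W(\Gamma)\sim p\,\frac{\log\Gamma}{\Gamma}\qquad\text{as }\Gamma\to\infty.
$$
With messages, an error of $\varepsilon$ therefore takes asymptotically $\log(1/\varepsilon)/\log\gamma$ memory states. Both benchmarks take twice as many. The table compares the three problems, writing $O(z)=z/(1-z)$.

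| Setting | Sharp constraint | Order of error, $\gamma$ fixed |
|---|---|---|
| Exogenous signals, long run | $O(z^H)\le\gamma^{m-1}O(z^L)$ | $\gamma^{-m/2}$ |
| Strategic sender, public protocol | $O(z^H)\le\gamma^{m-2}O(z^L)$ | $\gamma^{-m/2}$ |
| Strategic sender, secret protocol, messages | $z^L\ge(z^H)^{\gamma^{m-1}}$ | $m\gamma^{-m}$ |

Part (iii) shows when messages are needed. A silent sender has only $m$ places to stop, so she can guess the right one with probability $1/m$. For fixed signals and growing $m$, this keeps the error exponent at its public level. When signals are weak enough that $m\ge\Gamma$, the silent game achieves the full gain up to logarithmic factors.

## 6 Implications for Commitment and Behavior

### 6.1 Commitment

So far the receiver has committed to a lottery. This would be hard to enforce, since nobody sees the draw. Suppose instead that he chooses a design and the sender chooses a strategy simultaneously. In an $\varepsilon$-equilibrium, neither player can raise his or her ex ante payoff by more than $\varepsilon$.

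**Theorem 4.** *Fix $m\ge2$, a finite message set $C$, and $\varepsilon>0$.*

*(i) No $\varepsilon$-equilibrium gives the receiver more than $V(C)+\varepsilon$.*

*(ii) Every design with $U^R(\mu)\ge V(C)-\varepsilon$ is part of a $4\varepsilon$-equilibrium that gives him at least $V(C)-2\varepsilon$.*

Theorem 3 thus also describes the receiver's best approximate equilibria. In both examples, he prefers these equilibria to publicly committing to any protocol.

### 6.2 Standards of Approval

**Corollary 1.** *Suppose $m\ge3$ and $\Gamma>p/(1-p)$. Then $V>\max\{p,1-p\}$. Along any sequence of message sets and designs with $U^R\to V$,*
$$
z^H\to z^*,\qquad z^L\to(z^*)^\Gamma,\qquad \frac{p\,z^H}{(1-p)\,z^L}\to\Gamma .
$$

*Proof.* By Theorem 1, $U^R\le pz^H+(1-p)(1-(z^H)^\Gamma)\le V$. The middle expression has the unique maximizer $z^*\in(0,1)$, and its endpoint values are $1-p$ and $p$. This gives the strict inequality and the first two limits. The third follows from (1). ∎

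An observer might mistake two features of this optimum for biases. First, the posterior odds after approval converge to $\Gamma$ for every prior in the stated range. The receiver's confidence in his approvals appears to ignore base rates.

Second, his mistakes are lopsided. For large $\Gamma$, wrongful rejections are about $\log\Gamma$ times as frequent as wrongful approvals. A sufficiently optimistic receiver approves without listening, but no receiver is so pessimistic that he rejects without listening. With a public protocol, the value of listening is symmetric in the prior (Liu and Miao, 2026, Theorem 2).

## 7 Discussion of Assumptions

**Messages.** Messages help only in combination with secrecy. Against a public protocol, the sender in state $H$ solves a finite Markov decision problem with nonnegative rewards, which has a pure stationary optimal policy (Puterman, 1994, Chapter 7). Build that policy's messages into the protocol. The resulting silent protocol has the same $z^H$ and a weakly lower $z^L$.

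**The Size of the Secret.** As in the cited automaton models of learning, we count memory states and do not charge for the transition table. Our designs rely on this convention, and some such reliance is unavoidable. Suppose a design uses $\nu$ protocols. The sender can guess one uniformly and respond optimally to it, so $z^L(\mu)\ge\mathbb E_\mu z^L(\Pi)/\nu$. Also $z^H(\mu)\le\mathbb E_\mu z^H(\Pi)$. The error is therefore at least $1/\nu$ times the optimal public error. Secrecy trades memory that must be updated for fixed information that must be kept private.

**Manipulable Evidence.** Suppose that, before each signal, the sender in state $\theta$ covertly selects its distribution from a finite set $P^\theta$ of full-support laws. She might, for example, choose among trial procedures or tamper imperfectly with their outcomes. Let $\gamma(\pi,\pi')$ denote the likelihood-ratio spread of two laws, and set
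$$
\gamma_*=\max_{\pi\in P^H}\ \min_{\pi'\in\operatorname{conv}P^L}\gamma(\pi,\pi').
$$

**Proposition 1.** *Suppose $\gamma_*>1$. Then Theorem 1 holds with $\Gamma=\gamma_*^{m-1}$. If $m\ge4$, the value with messages is $W(\gamma_*^{m-1})$.*

The closest result is that of Managoli and Prabhakaran (2026), who study a known automaton facing an adversary under both hypotheses. Their index minimizes over both sets of laws. Ours maximizes over $P^H$, because the players' interests coincide in that state. Our construction uses randomized signal weights, as theirs does.

**Remaining Questions.** We have not found the exact silent value for fixed $m$ and $\gamma$. Theorem 1 needs the sender to observe the memory state and to face no deadline. Theorem 4 concerns the choice of a protocol before play, and does not address revisions during play under imperfect recall.

# Appendix: Omitted Proofs

## A Proof of Theorem 1

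### A.1 Interpolation

Fix a design and a number $\lambda>0$. Add an auxiliary signal $\dagger$, and set $\pi^L(\dagger)=\lambda$ and $\ell(\dagger)=\ell(h)$. For $u\in[0,1]$, let $w_u$ be the probability distribution on $S\cup\{\dagger\}$ proportional to $\pi^L(s)\ell(s)^u$.

In *problem $u$*, signals are drawn from $w_u$, and $\dagger$ ends the game without approval. Absorbing states do not end the game automatically. Let $B(\sigma,u)$ be the approval probability under a pure strategy $\sigma$, and let $z(u)=\sup_\sigma B(\sigma,u)$. Put
$$
\xi_u(s)=\partial_u\log w_u(s)=\log\ell(s)-\sum_{s'}w_u(s')\log\ell(s').
$$
Let $D$ indicate approval, and let $I_t$ indicate that a signal is drawn in period $t$.

**Lemma A.1.** *Each problem has an optimal pure strategy, and $z$ is Lipschitz. At every $u\in(0,1)$ where $z$ is differentiable,*
$$
z'(u)=\sum_{t\ge0}\mathbb E\bigl[I_t\,\xi_u(s_t)\,D\bigr], \tag{2}
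$$
*where the expectation is taken under any pure strategy that is optimal in problem $u$.*

*Proof.* Since $\ell(\dagger)$ is maximal, $w_u(\dagger)\ge\lambda/(1+\lambda)$. The duration thus has a geometric tail, uniformly in $\sigma$ and $u$. It follows that $B(\cdot,u)$ is continuous on the compact product space of pure strategies, so a maximizer exists.

The payoff $B(\sigma,u)$ is a sum over the finite histories at which $\sigma$ stops. Each term is $\prod_tw_u(s_t)$ times a nonnegative coefficient that does not depend on $u$. The geometric tail and the bound $|\xi_u|\le\log\gamma$ justify termwise differentiation. The derivative is the right side of (2), and it is bounded uniformly in $\sigma$ and $u$. Hence $z$ is Lipschitz.

If $\sigma$ is optimal at $u$, then $z(\cdot)-B(\sigma,\cdot)$ has a minimum at $u$. This gives (2). ∎

### A.2 Two Inequalities

Fix $u$ and an optimal pure strategy $\sigma$, and write $z=z(u)$. Let $N$ be the final period, in which either the sender stops or $\dagger$ is drawn. The memory states visited are $i_0,\dots,i_N$.

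Let $\mathcal F_t$ be generated by the realized protocol $\Pi$ and all play preceding the sender's decision in period $t$, including the outcome if the game has ended. Define the martingale $Y_t=\mathbb E[D\mid\mathcal F_t]$. Its mean is $z$.

**Lemma A.2.** *Let $\eta$ be a history ending in period $t$. Let $\eta'$ be a longer history that extends $\eta$ and ends in the same memory state. Then*
$$
\mathbb E\bigl[\mathbf 1\{\eta'\text{ occurs}\}\,(Y_t-D)\bigr]\le0 .
$$

*Proof.* Let $\sigma'$ agree with $\sigma$ unless $\eta'$ occurs. From $\eta'$ onward, let it follow the continuation plan that $\sigma$ prescribes from $\eta$ onward. This is a feasible strategy, since it refers only to observed histories.

The joint law of $\Pi$ and the occurrence of $\eta'$ is the same under both strategies. Given $\Pi$, the approval probability of a continuation plan depends only on the memory state in which it starts. Hence, given $\Pi$ and $\eta'$, strategy $\sigma'$ obtains approval with probability equal to the value of $Y_t$ at $(\Pi,\eta)$. The displayed expectation is therefore $B(\sigma',u)-B(\sigma,u)$, which is nonpositive. ∎

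The next lemma is a form of the classical maximal inequality for bounded martingales.

**Lemma A.3.** *If $z>0$, then $\mathbb E[(1-D)\sup_tY_t]\le z\log(1/z)$.*

*Proof.* For $y\in(0,1)$, let $T_y$ be the first period in which $Y_t>y$. Doob's inequality gives $\Pr(T_y<\infty)\le z/y$. Therefore
$$
\Pr(D=0,\ T_y<\infty)=\mathbb E\bigl[(1-Y_{T_y})\mathbf 1\{T_y<\infty\}\bigr]\le\frac{(1-y)z}{y}.
$$
This probability is also at most $\Pr(D=0)=1-z$. Integrating over $y$,
$$
\mathbb E\bigl[(1-D)\sup_tY_t\bigr]\le z(1-z)+\int_z^1\frac{(1-y)z}{y}\,dy=z\log(1/z).\qquad∎
$$

### A.3 The Differential Inequality

All the distributions $w_u$ have the same support, so $z(\cdot)$ is either identically zero or everywhere positive. Assume the latter, and fix a point $u\in(0,1)$ of differentiability. Define
$$
b(s)=\xi_u(h)-\xi_u(s)=\log\frac{\ell(h)}{\ell(s)}.
$$
Then $0\le b\le\log\gamma$ and $b(\dagger)=0$.

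The indicator $I_t$ is $\mathcal F_t$-measurable. On $\{I_t=1\}$, both $\xi_u(s_t)$ and $D-Y_t$ have mean zero given $\mathcal F_t$. Thus
$$
\mathbb E[I_t\xi_u(s_t)D]=\mathbb E[I_t\xi_u(s_t)(D-Y_t)]=\mathbb E[I_tb(s_t)(Y_t-D)].
$$
A signal other than $\dagger$ is drawn in period $t$ exactly when $t<N$. So (2) becomes
$$
z'(u)=\mathbb E\sum_{t<N}b(s_t)(Y_t-D). \tag{3}
$$
The sum is absolutely integrable because $\mathbb EN<\infty$.

Fix $t$. Consider the event that $t<N$ and that $i_t$ is visited again by period $N$. It is a countable disjoint union of events $\{\eta'\text{ occurs}\}$, where $\eta'$ ends at the first return to $i_t$ after period $t$. On each of these events, $b(s_t)$ is a nonnegative constant. By Lemma A.2, their total contribution to (3) is nonpositive.

The remaining periods $t<N$ are last visits to distinct memory states, none of which is $i_N$. There are at most $m-1$ of them. Since $Y_t-D\le(1-D)\sup_jY_j$, Lemma A.3 gives
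$$
z'(u)\le(m-1)(\log\gamma)\,z(u)\log\frac1{z(u)}.
$$
The Lipschitz function $\Gamma^u\log(1/z(u))$ therefore has a nonnegative derivative almost everywhere. Comparing $u=0$ with $u=1$ yields $z(0)\ge z(1)^\Gamma$. This also holds if $z\equiv0$.

It remains to remove $\dagger$. On $S$ we have $w_0\le\pi^L$, so $z(0)\le z^L(\mu)$. Also $w_1\to\pi^H$ as $\lambda\to0$, so the payoff of each bounded strategy in problem 1 converges to its payoff in state $H$. Hence $\liminf_{\lambda\to0}z(1)\ge z^H(\mu)$, and the theorem follows. ∎

## B Proof of Theorem 2

### B.1 The Ladder

Both designs use a *ladder* with rungs $1,\dots,n$, an absorbing rejection state $0$, and parameters $\rho,\rho'\in(0,1]$.

- Signal $h$ moves the memory up one rung. At rung $n$, it instead triggers a **pass** with probability $\rho'$.
- Signal $l$ moves the memory down one rung. At rung 1, it instead leads to state $0$ with probability $\rho$.
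- In all other cases, the memory stays where it is.

Let $\beta_\theta=\pi^\theta(l)/\pi^\theta(h)$, so that $\beta_L=\gamma\beta_H$. Let $v_i^\theta$ be the probability of a pass before rejection, starting from rung $i$, if the sender keeps generating signals.

**Lemma B.1.** *The probability $v_i^\theta$ increases in $i$. With $\Sigma_\theta=\sum_{i=1}^{n-1}\beta_\theta^i$,*
$$
\frac1{v_1^\theta}=1+\rho\Sigma_\theta+\frac{\rho}{\rho'}\beta_\theta^n,
\qquad
\frac1{v_n^\theta}=1+r_\theta,
\qquad\text{where }
r_\theta=\frac{(\rho/\rho')\beta_\theta^n}{1+\rho\Sigma_\theta}.
$$

*Proof.* Set $v_0=0$, $v_{n+1}=1$, and $\Delta_i=v_{i+1}-v_i$. At rung $i$, the upward probability times $\Delta_i$ equals the downward probability times $\Delta_{i-1}$. Hence $\Delta_i=\rho\beta_\theta^i\Delta_0$ for $1\le i<n$, and $\Delta_n=(\rho/\rho')\beta_\theta^n\Delta_0$. The increments sum to one, which gives the formulas. ∎

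Throughout this appendix, write the target probability as $z=e^{-x}$.

### B.2 Proof of Part (i)

Let $n=m-1\ge2$. Fix $\delta\in(0,\frac12)$ and a large integer $K$, and set
$$
\rho'=1,\qquad \rho=\frac{x}{K\beta_H^n}.
$$
Draw $\omega\in\{0,1\}^K$ with independent coordinates, each equal to 1 with probability $\delta$. A message consists of a query $j\in\{1,\dots,K\}$ and a guess in $\{0,1\}^K$.

The protocol starts at rung $n$. A pass with query $j$ leads to rung $n$ if $\omega_j=0$, and to rung 1 if $\omega_j=1$. Messages affect no other transition. The receiver approves exactly when the sender stops on a rung and her guess is $\omega$.

*State $H$.* The sender recognizes each pass, since it is a signal $h$ at rung $n$. Because $n\ge2$, the next memory state reveals the queried bit. She can query each bit in turn and then submit $\omega$. Thus
$$
z^H\ge\bigl((1-\delta)v_n^H+\delta v_1^H\bigr)^K .
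$$
By Lemma B.1, $K(1-v_n^H)\to x$ and $K(1-v_1^H)\to(1+\Sigma_H\beta_H^{-n})x$. Therefore
$$
\liminf_{K\to\infty}z^H\ge\exp\bigl(-(1+\delta\Sigma_H\beta_H^{-n})x\bigr).
$$

*State $L$.* Consider any strategy. From any rung, the probability of another pass is at most $v_n^L$. The probability of at least $(1-\delta)K$ passes is thus at most $(1+r_L)^{-(1-\delta)K}$.

If the sender stops after fewer passes, more than $\delta K$ bits have not been queried at any pass. The likelihood of her history does not depend on those bits, so they retain their prior distribution. Her guess is then correct with probability at most $(1-\delta)^{\delta K}$. Since $Kr_L\to\Gamma x$,
$$
\limsup_{K\to\infty}z^L\le\exp\bigl(-(1-\delta)\Gamma x\bigr).
$$

Let $\delta\to0$, taking $K$ sufficiently large for each $\delta$. Then $\liminf z^H\ge z$ and $\limsup z^L\le z^\Gamma$. By Theorem 1, both sequences converge to these values. ∎

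### B.3 Proof of Part (ii)

For an integer $d\ge1$, define $Q_d(r)=\prod_{i=1}^d(1+rd/i)^{-1}$.

**Lemma B.2.** *Let $m=1+n+d+k$ with $n,d,k\ge1$. For all $r,\varepsilon>0$, there is a finitely supported silent design with*
$$
z^H\ge Q_d(r)-\varepsilon,\qquad
z^L\le Q_d(\gamma^nr)+\frac1{k(1+\gamma^nr)}+\varepsilon .
$$

*Proof.* Add to the ladder $d$ *index states* and $k$ *doors*, the latter labeled by $\mathbb Z_k$. Draw $\omega$ uniformly from $\mathbb Z_k^d$, and start at rung $n$.

A pass leads to a uniformly random index state $j$. From there, the memory moves to door $\omega_j$ after any signal. From door $y$, after any signal, it moves to door $y+1$ with probability $1-\zeta$ and to rung $n$ with probability $\zeta>0$. The receiver approves only at door $\omega_1+\dots+\omega_d$.

Suppose the memory is at rung $n$ and $i$ index states remain unvisited. If the sender continues, a new index state is reached before rejection with probability
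$$
\frac{i/d}{i/d+r_\theta}.
$$
All index states are therefore visited with probability $Q_d(r_\theta)$. The sender then learns the right door and can wait for it. Thus $z^H\ge(1-\zeta)^kQ_d(r_H)$.

In state $L$, under any strategy, all index states are visited with probability at most $Q_d(r_L)$. Some door is reached with probability at most $1/(1+r_L)$. If the sender stops while an index state is unvisited, the right door is uniformly distributed given her history. Hence
$$
z^L\le Q_d(r_L)+\frac1{k(1+r_L)}.
$$
Finally, let $\zeta,\rho,\rho'\to0$ with $\rho/\rho'=r\beta_H^{-n}$. Then $(r_H,r_L)\to(r,\gamma^nr)$. ∎

Along a weak-signal sequence, take $d=k=\lfloor\sqrt m\rfloor$ and $n=m-1-d-k$. Then $\gamma^n\to\Gamma_\infty$. Choose $r$ so that $\sum_{i=1}^drd/i=x$. The largest summand tends to zero because the harmonic series diverges. It follows that $Q_d(r)\to e^{-x}$ and $Q_d(\gamma^nr)\to e^{-\Gamma_\infty x}$. Lemma B.2 with $\varepsilon=1/m$, together with Theorem 1, proves part (ii). ∎

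## C Proof of Theorem 3(iii)

### C.1 Lower Bound on the Error

We use Lemma C.1 of Liu and Miao (2026). It concerns a silent protocol with $m'$ states, two of them absorbing and the rest transient, and any initial distribution. If $\alpha^\theta$ is the probability of ending in a given absorbing state when signals never stop, then
$$
\alpha^H(1-\alpha^L)\le\gamma^{m'-2}\alpha^L(1-\alpha^H).
$$
For $m'\le m$, this implies $\alpha^L\ge\phi(\alpha^H)$, where
$$
\phi(z)=\frac{z}{z+\Gamma(1-z)}
$$
is increasing and convex.

**Lemma C.1.** *Every silent design satisfies $z^L\ge\phi(z^H)/m$.*

*Proof.* Fix a protocol. For $J\subseteq M$, let $\alpha^\theta(J)$ be the probability of ever visiting $J$ when signals never stop. We claim that $\alpha^L(J)\ge\phi(\alpha^H(J))$.

This is immediate if $J$ is empty or is accessible from every state. Otherwise, merge $J$ into one absorbing state, and merge the states from which $J$ is inaccessible into another. All remaining states are transient, so the cited inequality applies.

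Let $J_y=\{j:a(j)>y\}$. The sender cannot obtain more than the largest approval probability along the unstopped path, so
$$
z^H\le\mathbb E_\mu\int_0^1\alpha^H(J_y)\,dy.
$$
In state $L$, she can choose a memory state uniformly and stop at her first visit to it. Therefore
$$
m\,z^L\ge\mathbb E_\mu\sum_ja(j)\alpha^L(\{j\})\ge\mathbb E_\mu\int_0^1\alpha^L(J_y)\,dy\ge\phi(z^H).
$$
The last step uses the claim and Jensen's inequality. ∎

Let $\varepsilon=\max\{1-z^H,z^L\}$, so that $1-U^R\ge\min\{p,1-p\}\,\varepsilon$. It suffices to show that $\varepsilon\ge(6\Gamma\min\{m,\Gamma\})^{-1/2}$. This is clear if $\varepsilon\ge\frac12$.

Otherwise, Theorem 1 gives $\frac12>z^L\ge(1-\varepsilon)^\Gamma\ge1-\Gamma\varepsilon$, so $\varepsilon>1/(2\Gamma)$. Our Lemma C.1 then gives
$$
\varepsilon\ge\frac1{2m(1+\Gamma\varepsilon)}\ge\frac1{6m\Gamma\varepsilon}.
$$
The two bounds together prove the claim.

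### C.2 Upper Bound on the Error

In Lemma B.2, take
$$
k=\bigl\lceil\min\{1/\log\gamma,\ \Gamma\}\bigr\rceil,\qquad d=1+\lceil\log_2k\rceil,\qquad n=m-1-d-k .
$$
Then $d\le k\le2\Gamma$ and $\gamma^k\le e\bar\gamma$. Hence $\gamma^n\ge\Gamma/(e\bar\gamma)^2>1$, and in particular $n\ge1$.

Choose $r$ so that $R:=\gamma^nr=\sqrt{2\Gamma/k}\ge1$. Then
$$
Q_d(R)\le(1+R)^{-d}\le\frac1{k(1+R)},\qquad 1-Q_d(r)\le rd^2.
$$
Up to an arbitrarily small additive term, the lemma gives
$$
z^L\le\frac2{kR}=\sqrt{\frac2{\Gamma k}},\qquad
1-z^H\le(e\bar\gamma)^2d^2\sqrt{\frac2{\Gamma k}} .
$$
Finally, $d=O(\log\Gamma)$. Since $1/\log\gamma=(m-1)/\log\Gamma$, we also have $k\ge\min\{m,\Gamma\}/(2\log\Gamma)$. Substitution completes the proof. ∎

## D Proof of Theorem 4

(i) In an $\varepsilon$-equilibrium with design $\mu$, the sender's incentives give $(1-p)(z^L(\mu)-A^L)\le\varepsilon$. The receiver's payoff is at most
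$$
pA^H+(1-p)(1-A^L)\le U^R(\mu)+\varepsilon\le V(C)+\varepsilon.
$$

(ii) Choose a bounded strategy $\sigma^H$ with $A^H(\mu,\sigma^H)\ge z^H(\mu)-\varepsilon$. For a design $\mu'$ and a finite mixture $\tau$ of bounded pure strategies, define
$$
G(\mu',\tau)=pA^H(\mu',\sigma^H)+(1-p)\bigl(1-A^L(\mu',\tau)\bigr).
$$
This is the receiver's actual payoff, since the game ends.

The function $G$ is affine in each argument. It is weakly continuous in $\mu'$, because a bounded strategy's approval probability is a polynomial in the entries of the protocol. The set of designs is compact and convex. The minimax theorem for affine functions, with compactness and continuity on one side (Fan, 1953), gives
$$
\inf_\tau\max_{\mu'}G(\mu',\tau)=\max_{\mu'}\inf_\tau G(\mu',\tau)\le V(C).
$$
Choose $\sigma^L$ with $\max_{\mu'}G(\mu',\sigma^L)\le V(C)+\varepsilon$. By the choice of $\mu$ and $\sigma^H$,
$$
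V(C)-2\varepsilon\le\inf_\tau G(\mu,\tau)\le G(\mu,\sigma^L)\le\max_{\mu'}G(\mu',\sigma^L)\le V(C)+\varepsilon .
$$
At the profile $(\mu,\sigma^H,\sigma^L)$, the receiver earns at least $V(C)-2\varepsilon$ and can gain at most $3\varepsilon$. The sender's ex ante gain from deviating in state $L$ is at most $G(\mu,\sigma^L)-\inf_\tau G(\mu,\tau)\le3\varepsilon$. Her gain in state $H$ is at most $\varepsilon$. ∎

## E Proof of Proposition 1

*The bound.* For each $\pi\in P^H$, choose a matching law $\pi'\in\operatorname{conv}P^L$ with $\gamma(\pi,\pi')\le\gamma_*$. Restrict the sender in state $L$ to selecting some $\pi$ and generating its matching law by a randomization that she then ignores. This can only lower $z^L$.

Both types now have the same actions, which we record in the history. Define $\ell$, $w_u$, $\xi_u$, and $b$ separately for each matched pair, giving $\dagger$ that pair's largest likelihood ratio. In each period the selected pair is $\mathcal F_t$-measurable, $0\le b\le\log\gamma_*$, and $b(\dagger)=0$. Appendix A then applies without further change.

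*Tightness.* Let $\pi$ attain the maximum in the definition of $\gamma_*$, and fix $\gamma'\in(1,\gamma_*)$. The closed convex cone generated by
$$
\{y\in\mathbb R^S:\pi\le y\le\gamma'\pi\}
$$
is disjoint from the compact set $\operatorname{conv}P^L$. Hence some $\psi:S\to[-1,1]$ satisfies $\psi\cdot y\le0$ on the cone and $\psi\cdot\pi'>0$ on $P^L$. Taking $y=\gamma'\pi$ where $\psi>0$, and $y=\pi$ elsewhere, shows that
$$
\beta:=\frac{\pi\cdot\psi^+}{\pi\cdot\psi^-}\in(0,1/\gamma'].
$$

Use a ladder with $n=m-1\ge3$ rungs. It treats signal $s$ as $l$ with probability $\psi^+(s)$, treats it as $h$ with probability $\psi^-(s)$, and otherwise ignores it. Fix $x>0$, and set $\rho'=1/K$ and $\rho=x/(K^2\beta^n)$.

Use the messages and approval rule of Section B.2, but draw $\omega$ uniformly from $\{0,1\}^K$. A pass with query $j$ now leads to rung $1+\omega_j$. The sender recognizes a pass as a departure from rung $n$ after a signal with $\psi(s)<0$.

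In state $H$, she can always select $\pi$ and collect every bit. By Lemma B.1, this succeeds with probability at least $(v_1^H)^K\to e^{-x}$.

In state $L$, every available law makes $l$ more likely than $h$. Let $\tilde v$ be the function in Lemma B.1 computed with ratio $\beta_\theta=1$, with value $0$ at rejection and $1$ at a pass. Since $\tilde v$ is increasing, it is a supermartingale along the ladder under every strategy. The probability of another pass is thus at most $\tilde v_n$, and
$$
K(1-\tilde v_n)\to x\beta^{-n}\ge x(\gamma')^n.
$$
As in Section B.2, for every $\delta\in(0,1)$,
$$
z^L\le\tilde v_n^{(1-\delta)K}+2^{-\delta K}.
$$
Let $K\to\infty$, then $\delta\to0$, then $\gamma'\to\gamma_*$. Optimizing over $x$ shows that the value is at least $W(\gamma_*^{m-1})$, which matches the bound. ∎
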